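# Exact Size-Independent Convergence Rates for Source-Seeking Formations via Structured Integral Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider formations of identical linear vehicles in which only some agents measure the gradient of an unknown strongly convex field. The existing Zames–Falb rate certificate for these formations merges the Laplacian coupling and the field into one nonlinearity. We keep them apart and obtain linear matrix inequalities, still independent of the network size, in which one multiplier serves a family of single-agent problems. The reduction allows uninformed agents and directed graphs. Its supremal rate is at least that of every size-independent analysis based on the convexity and smoothness constants of the merged potential. It is also the best rate valid in all ambient dimensions: any larger one is violated by a finite formation on a regular graph in a single static field. In an explicit example, the new test proves exponential convergence on every connected undirected graph, whereas no such merged analysis gives a positive rate once an agent has 30 neighbors.

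**Index Terms:** formation control, Zames–Falb multipliers, LMIs, converse theorems.

## I. Introduction

In cooperative source seeking, vehicles hold a formation while moving towards the minimizer of a scalar field. Two forces act on them: a linear coupling determined by the communication graph, and the gradient of the field, which only the informed agents measure.

Datar, Hespe and Werner [1] observe that, on an undirected graph, the total force is the gradient of an $m$-strongly convex, $L$-smooth potential. Integral quadratic constraints (IQCs) for this gradient yield their main result [1, Theorem 10], a linear matrix inequality (LMI) that certifies an exponential rate for any number of agents.

This treats the linear coupling as an arbitrary gradient nonlinearity, whose sector widens with the degrees of the graph. We show that the resulting loss can be total, whatever multipliers are used, and we give a test that removes it.

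### A. Related Work and Contributions

Zames–Falb (ZF) multipliers originate in [2], [3], and IQC theory in [4]. Exponential versions are developed in [5]–[9]. Our multiplier class is the continuous-time counterpart of the class of Michalowsky, Scherer and Ebenbauer [8] (see also [9]), and we do not claim it as new. Reference [8] also exploits a known quadratic part of an objective.

Fax and Murray [10] reduce a linear formation to one problem per Laplacian eigenvalue. Kao, Jönsson and Fujioka [11] do so for normal interconnection matrices and agents that share a given IQC, with a converse for a class of networks. As noted in [1], uninformed agents obstruct the usual decomposition.

Kharitenko and Scherer [12] prove that the discrete-time ZF stability test is exact if the plant may be replicated arbitrarily often. Without replication it is not [13]. Pokutta and Stellato [14] find the exact rate of Nesterov's method by combining planar spirals with convex interpolation [15], and [16] gives the exact rate of the heavy-ball flow. These results concern one unstructured nonlinearity. Our converse takes duality and replication from [12] and uses spirals as in [14]. It must also realize them by a graph Laplacian and one common field.

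This paper contributes the following.

1. Theorem 5 is a size-independent rate test whose nonlinear sector has only the width of the field's sector. It rests on a decomposition inequality, Lemma 4, that allows uninformed agents and directed graphs.
2. Theorem 8 shows that the test is exact for formations, up to replication of the vehicle's axes.
3. Corollary 9 shows that it dominates every size-independent analysis of the merged potential class, including [1, Theorem 10].
4. Proposition 10 gives a vehicle for which all such analyses yield rate zero, while the new rate is bounded below uniformly in $L$.

## II. Notation

For $0\le m\le L$, the class $\mathcal S(m,L)$ consists of the $C^1$ functions $f$ for which $f-\frac m2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex. We write $\hat X=I_N\otimes X$ and $X_{(d)}=X\otimes I_d$. The imaginary unit is $j$, and $\mathbb C^n$ is identified with $\mathbb R^{2n}$ through $\langle a,b\rangle=\operatorname{Re}a^*b$.

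The numerical range $W(K)=\{\zeta^*K\zeta:\|\zeta\|=1\}$ contains the spectrum of $K$, and $\|K\|\le2\max|W(K)|$. Integrals without limits are over the whole domain.

## III. Problem Setup

Each of $N$ vehicles obeys
$$\dot\eta_i=A\eta_i+Bu_i,\qquad y_i=C\eta_i,\qquad u_i,y_i\in\mathbb R^d,\tag{1}$$
with transfer matrix $G(s)=C(sI-A)^{-1}B$ and arbitrary initial state.

**Assumption 1.** The pair $(C,A)$ is observable and $C\ker A=\mathbb R^d$.

Unobservable states can be deleted without changing the positions $y_i$. The second condition says that a vehicle can rest anywhere under zero force.

Let $\mathcal L$ be the Laplacian of a graph, possibly weighted or directed. Let $E$ be diagonal, with $E_{ii}=1$ for informed agents and $E_{ii}=0$ otherwise, and put $E^\perp=I-E$. For a field $\psi\in\mathcal S(m_\psi,L_\psi)$ and a formation reference $r$, the control law is
$$u_i=\sum_k\mathcal L_{ik}(y_k-r_k)+E_{ii}\nabla\psi(y_i).\tag{2}$$
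Set
$$\delta=L_\psi-m_\psi>0,\qquad \mathcal L_s=\mathcal L+m_\psi E,\qquad \mathcal L_b=\mathcal L+L_\psi E .$$
On an undirected graph, (2) reads $u=\nabla f(y)$. By [1, Lemma 1], $f\in\mathcal S(m,L)$ for all such fields exactly when
$$mI\preceq\mathcal L_s,\qquad\mathcal L_b\preceq LI.\tag{3}$$

We summarize a network by $\delta$ and a compact convex set $\Lambda$ in the open right half-plane. Throughout, $\Lambda$ contains a fixed real number $\lambda_0$.

**Definition 1.** The set $\Lambda$ *covers* $(K,E)$, where $K\in\mathbb R^{N\times N}$, if one of the following holds.

- (a) $K=V^*\Sigma V$, where $V^*V=I$ and $\Sigma$ is diagonal with entries in $\Lambda$.
- (b) $G$ is diagonal, and for each unit $\zeta\in\mathbb C^N$ there is $\theta\in[0,\delta]$ with $\zeta^*(K-\theta E^\perp)\zeta\in\Lambda$.

In both cases $W(K)\subseteq\Lambda+[0,\delta]$. Hence, if $\Lambda$ covers $(\mathcal L_s,E)$, the map $y\mapsto u$ in (2) is Lipschitz and strongly monotone, and has a unique zero $y_*$. Assumption 1 provides a matching equilibrium state. The deviations from it satisfy
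$$\dot\eta=\hat A\eta+\hat Bu,\qquad y=\hat C\eta,\qquad u=K_{(d)}y+\nabla g(y),\tag{4}$$
where $K=\mathcal L_s$ and
$$g\in\mathcal S(0,\delta),\qquad g(0)=0,\qquad\nabla g(0)=0,\qquad E^\perp_{(d)}\nabla g=0.\tag{5}$$

**Problem 1.** Find LMIs, depending only on the vehicle, $\Lambda$ and $\delta$, that certify an exponential rate for every covered network.

**Problem 2.** Decide whether a larger rate could be guaranteed from the same data.

## IV. Analysis: Rate Certificates (Problem 1)

All proofs are collected in the Appendix.

### A. Covering Sets

For $0<m\le L-\delta$, let $\Lambda_{\rm u}=[m,L-\delta]$. Let $\Lambda_{\rm d}$ be the closed disc with this interval as a diameter, and denote its center by $\lambda_c$ and its radius by $\varrho$.

**Lemma 1.** The pair $(\mathcal L_s,E)$ is covered

1. by $\Lambda_{\rm u}$, if the graph is undirected, (3) holds and $G$ is diagonal;
2. by $\Lambda_{\rm u}$, for any $G$, if the graph is undirected and $mI\preceq\mathcal L_s\preceq(L-\delta)I$;
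3. by $\Lambda_{\rm d}$, for any $G$ and any graph, if $\|\mathcal L_s-\lambda_cI\|\le\varrho$.

For vehicles with decoupled axes, item 1 uses exactly the data of [1]. For coupled axes, the upper bound in item 2 holds with the estimate $L=2d_{\max}+L_\psi$ used in [1], where $d_{\max}$ is the maximum degree.

**Remark 1.** Any loop $u=\nabla f(y)$ with $f\in\mathcal S(m,L)$ and $m<L$ has the form (4)–(5), with $K=mI$, $E=I$ and $\delta=L-m$. The merged description of [1] is thus the special case $\Lambda=\{m\}$.

### B. Multipliers and LMIs

For $\alpha\ge0$, let $\mathcal H_\alpha$ be the set of measurable $h:\mathbb R\to[0,\infty)$ with
$$\int h(\tau)e^{\alpha\tau}d\tau<1,\qquad\int h(\tau)e^{-\alpha\tau}d\tau<1.\tag{6}$$
Put $Z_h(\omega)=1-\int h(\tau)e^{-j\omega\tau}d\tau$. Since $\int h<1$, we have $0<\operatorname{Re}Z_h<2$.

**Lemma 2.** Let $g$ satisfy (5) and let $\bar y\in L_2(\mathbb R)$. Set $\bar p(t)=e^{\alpha t}\nabla g(e^{-\alpha t}\bar y(t))$ and $\bar q=\delta\bar y-\bar p$. Then $\int\bar p^T(\bar q-h*\bar q)\,dt\ge0$ for every $h\in\mathcal H_\alpha$.

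To parameterize $h$, let $\pi_\nu(t)=(1,t,\dots,t^\nu)^T$, take real symmetric $Q_\pm\succeq0$, and set
$$h(\pm t)=e^{-(1+\alpha)t}\pi_\nu(t)^TQ_\pm\pi_\nu(t)=P_\pm e^{Jt}e_1,\qquad t>0.\tag{7}$$
Here $J$ is the lower Jordan block of size $2\nu+1$ with eigenvalue $-(1+\alpha)$, and $e_1$ is the first unit vector. The rows $P_\pm$ and the integrals in (6) are linear in $Q_\pm$.

For $\lambda\in\mathbb C$, define
$$A_\lambda=A+\lambda BC,\qquad G_\lambda(s)=C(sI-A_\lambda)^{-1}B,\qquad T_\lambda=I-\delta G_\lambda .$$
With $q=\delta C\eta-p$, write the single-agent system
$$\dot\eta=(A_\lambda+\alpha I)\eta+Bp,\quad\dot\xi_p=J_{(d)}\xi_p+(e_1)_{(d)}p,\quad\dot\xi_q=J_{(d)}\xi_q+(e_1)_{(d)}q$$
as $\dot\xi=\mathcal A(\lambda)\xi+\mathcal Bp$. Let $\mathcal M$ be the matrix, in the variables $(\xi,p)$, of the Hermitian form
$$\operatorname{Re}\left[p^*q-p^*(P_+)_{(d)}\xi_q-q^*(P_-)_{(d)}\xi_p\right].$$

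**Definition 2.** The *test passes at $\alpha$* if $A_{\lambda_0}+\alpha I$ is Hurwitz and the following LMIs are feasible for some $\nu$ and some convex polygons or segments $\Lambda_1,\dots,\Lambda_k$ whose union contains $\Lambda$. The unknowns are $Q_\pm\succeq0$ and Hermitian matrices $X_1,\dots,X_k$. The constraints are (6) and
$$\begin{bmatrix}\mathcal A(\lambda)^*X_i+X_i\mathcal A(\lambda)&X_i\mathcal B\\ \mathcal B^TX_i&0\end{bmatrix}+\mathcal M\prec0\tag{8}$$
for every $i$ and every vertex $\lambda$ of $\Lambda_i$. We write $\alpha_\star=\alpha_\star(\Lambda,\delta)$ for the supremum of the rates at which the test passes, with $\sup\emptyset=0$.

Nothing in this test depends on $N$. Let $\Omega=\mathbb R\times\Lambda\times\{v\in\mathbb C^d:\|v\|=1\}$.

**Lemma 3.** The test passes at $\alpha$ if and only if both of the following hold.

- (C1) $A_\lambda+\alpha I$ is Hurwitz for all $\lambda\in\Lambda+[0,\delta]$.
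- (C2) Some $h\in\mathcal H_\alpha$ satisfies $\operatorname{Re}[Z_h(\omega)\,v^*T_\lambda(j\omega-\alpha)v]>0$ for all $(\omega,\lambda,v)\in\Omega$.

### C. Robust Analysis

The matrices $K$ and $E$ need not commute, and $K$ need not be normal. We therefore replace simultaneous diagonalization by an inequality for the form
$$\sigma_\omega(p,y)=\operatorname{Re}[Z_h(\omega)\,p^*(\delta y-p)].$$

**Lemma 4.** Let (C1) and (C2) hold. There is $\epsilon>0$ such that, for every $N$ and every $(K,E)$ covered by $\Lambda$,
$$\sigma_\omega(p,y)\le-\epsilon(\|u\|^2+\|y\|^2)+4\delta\|y\|\,\|E^\perp_{(d)}p\|\tag{9}$$
whenever $s=j\omega-\alpha$ is not an eigenvalue of $A$, $u\in\mathbb C^{Nd}$, $y=\hat G(s)u$ and $p=u-K_{(d)}y$.

The last term vanishes when $p$ acts only on informed agents. Combining Lemmas 2–4 solves Problem 1.

**Theorem 5.** Suppose that the test passes at $\alpha$. There is $\kappa$, depending only on the vehicle, $\alpha$, $\Lambda$ and $\delta$, such that
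$$\|\eta(t)\|\le\kappa e^{-\alpha t}\|\eta(0)\|,\qquad t\ge0,$$
for every $N$ and every system (4)–(5) with $(K,E)$ covered by $\Lambda$. In particular, every formation (1)–(2) for which $\Lambda$ covers $(\mathcal L_s,E)$ converges to $y_*$ at rate $\alpha$.

## V. Analysis: Exactness (Problem 2)

Duality turns a failed test into a measure on $\Omega$. A finite network requires a finitely supported measure, and discretization requires slack. The next lemma provides that slack at an arbitrarily small cost in rate.

**Lemma 6.** Let $0\le\alpha<\beta$, and let (C1) hold at $\beta$. Suppose that for each $\varepsilon>0$ some $h\in\mathcal H_\beta$ satisfies
$$\operatorname{Re}\big[Z_h(\omega)\,(v^*T_\lambda(j\omega-\beta)v+\varepsilon)\big]>0\quad\text{on }\Omega.\tag{10}$$
Then the test passes at $\alpha$. In particular, it passes at every $\alpha\in[0,\alpha_\star)$.

Call a family of triples $(p_a,q_a,\rho_a)$, each consisting of two vectors and a real number, *consistent* if
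$$\langle p_a,q_a-q_b\rangle\ge\rho_a-\rho_b\quad\text{for all }a,b.\tag{11}$$
By Lemma 11 in the Appendix, such data come from the gradient of a single function.

**Lemma 7.** Let $\alpha>\alpha_\star$ and let $\Lambda'$ be dense in $\Lambda$. There are $\beta<\alpha$, points $\lambda_1,\dots,\lambda_n\in\Lambda'$ and complex solutions of
$$\dot\eta_k=A_{\lambda_k}\eta_k+Bp_k,\qquad y_k=C\eta_k,\qquad k=1,\dots,n,\tag{12}$$
whose stacked signals satisfy $\|y(t)\|=e^{-\beta t}\|y(0)\|\ne0$ and one of the following.

- (i) $p=\theta y$ for some $\theta\in[0,\delta]$.
- (ii) $\beta>0$, and for some real $a$ the triples $(p(t),\,\delta y(t)-p(t),\,ae^{-2\beta t})$, $t\ge0$, together with the zero triple, form a bounded consistent family.

Assigning each mode in (12) to an eigenvector of a suitable graph gives the converse.

**Theorem 8.** Let $\Lambda$ be $\Lambda_{\rm u}$ or $\Lambda_{\rm d}$, let $\alpha>\alpha_\star(\Lambda,\delta)$, and let $D\ge2$ be an integer. There are an integer $n$ and a finite formation (1)–(2) of vehicles $I_{2n}\otimes G$ with the following properties.

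1. Every agent is informed, and the common field belongs to $\mathcal S(m,m+\delta)$.
2. Every agent has $D$ neighbors, with edge weights $\varrho/D$. If $\varrho=0$, there is instead a single agent.
3. For $\Lambda_{\rm u}$, the graph is undirected and satisfies (3) and the hypothesis of Lemma 1, item 2. For $\Lambda_{\rm d}$, it satisfies the hypothesis of item 3.
4. Some trajectory has $\|y(t)-y_*\|=ce^{-\beta t}$ with $c>0$ and $\beta<\alpha$.

Conditions (C1) and (C2) do not change when $G$ is replicated. Theorems 5 and 8 therefore identify $\alpha_\star$ as the exact worst-case rate of each class in Lemma 1, taken over all network sizes, references and replications. The worst-case graphs are unweighted when $L=2D+m+\delta$.

**Remark 2.** Exactness concerns the data $(m,L,\delta)$. A better rate may hold if the ambient dimension, the reference $r$ or further properties of the network are fixed.

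The next comparison needs no replication of the vehicle.

**Corollary 9.** Let $0<\delta\le L-m$. Suppose that the outputs of $N$ vehicles (1) under $u=\nabla f(y)$ converge to the minimizer of $f$ at rate $\alpha$, for all $N$ and all $f\in\mathcal S(m,L)$. Then
$$\alpha\le\alpha_\star([m,L-\delta],\delta).$$
This applies to every rate certified by [1, Theorem 10]. Moreover, as $\delta\downarrow0$, the right-hand side tends to the rate for quadratic potentials,
$$\sup\{\alpha\ge0:\ A_\lambda+\alpha I\text{ is Hurwitz for all }\lambda\in[m,L]\}.$$

## VI. Example with Formation Control

Take a minimal realization of
$$G(s)=-\frac{10(s+1)^3}{s(s^2+2s+101)^2},\tag{13}$$
an academic variant of O'Shea's example [2] with an integrator. It is the pre-filter of [1], with $k_d=1$ and $k_p=10/101^2$, followed by a stable system of unit static gain.

**Proposition 10.** The vehicle (13) has the following properties.

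1. For each $m>0$ there is $\alpha_0>0$ such that $\alpha_\star([m,L-1],1)\ge\alpha_0$ for all $L\ge m+1$.
2. If $m\le1$ and $L\ge30$, no positive rate holds for all $N$ and all $f\in\mathcal S(m,L)$.

Consider fields in $\mathcal S(1,2)$ and a connected, unweighted, undirected graph with at least one informed agent. Then $\mathcal L_s\succ0$. By item 1, the formation converges exponentially, with a guaranteed rate that depends only on $\lambda_{\min}(\mathcal L_s)$.

On the other hand, evaluating (3) on the all-ones vector gives $m\le1$. If some agent has 30 neighbors, the diagonal of $\mathcal L_b$ gives $L\ge30$. By item 2, neither [1, Theorem 10] nor any refinement of its multipliers can then certify a positive rate.

## VII. Conclusions

Separating the linear coupling from the field preserves size-independent LMIs, admits directed graphs, and can turn a zero certified rate into a positive one. The resulting rate is exact when the ambient dimension is unrestricted. We give no a priori bound on the multiplier order or on the size of the worst-case formation. The parameter-varying and flocking problems of [1] are not addressed.

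## References

[1] A. Datar, C. Hespe and H. Werner, "Robust performance analysis of cooperative control dynamics via integral quadratic constraints," arXiv:2206.04650, 2022.

[2] R. O'Shea, "An improved frequency time domain stability criterion for autonomous continuous systems," *IEEE Trans. Autom. Control*, vol. 12, 1967.

[3] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

[4] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[5] L. Lessard, B. Recht and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, 2016.

[6] B. Hu and P. Seiler, "Exponential decay rate conditions for uncertain linear systems using integral quadratic constraints," *IEEE Trans. Autom. Control*, vol. 61, 2016.

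[7] R. A. Freeman, "Noncausal Zames–Falb multipliers for tighter estimates of exponential convergence rates," *Proc. American Control Conf.*, 2018.

[8] S. Michalowsky, C. Scherer and C. Ebenbauer, "Robust and structure exploiting optimization algorithms: An integral quadratic constraint approach," arXiv:1905.00279, 2019.

[9] C. W. Scherer, "Robust exponential stability and invariance guarantees with general dynamic O'Shea–Zames–Falb multipliers," *Proc. IFAC World Congress*, 2023.

[10] J. A. Fax and R. M. Murray, "Information flow and cooperative control of vehicle formations," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[11] C.-Y. Kao, U. Jönsson and H. Fujioka, "Characterization of robust stability of a class of interconnected systems," *Automatica*, vol. 45, 2009.

[12] A. Kharitenko and C. W. Scherer, "On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities," *IEEE Trans. Autom. Control*, vol. 69, 2024.

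[13] A. Kharitenko, "Existence of stable Lur'e systems for which the O'Shea–Zames–Falb stability test fails," arXiv:2607.23599, 2026.

[14] S. Pokutta and B. Stellato, "The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization," arXiv:2610.15125, 2026.

[15] A. B. Taylor, J. M. Hendrickx and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, 2017.

[16] D. Pasechnyuk-Vilensky and M. Takáč, "Exact (non-)accelerations of heavy-ball discretizations," arXiv:2611.13584, 2026.

[17] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed., Wiley, 1971.

[18] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Syst. Control Lett.*, vol. 28, 1996.

## Appendix

### A. Supporting Lemmas

The first lemma is smooth convex interpolation [15] for arbitrary index sets. The second is the Wiener–Hopf factorization for random walks [17, Ch. XII], with exponential weights.

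**Lemma 11.** Let $g\in\mathcal S(0,\delta)$. Then the triples
$$p=\nabla g(y),\qquad q=\delta y-p,\qquad\rho=\delta g(y)-\tfrac12\|p\|^2$$
form a consistent family. Conversely, for every consistent family there is $g\in\mathcal S(0,\delta)$ with $\nabla g((p_a+q_a)/\delta)=p_a$ for all $a$.

*Proof.* For these triples, (11) is a rearrangement of the standard inequality
$$g(y_b)\ge g(y_a)+\langle p_a,y_b-y_a\rangle+\tfrac1{2\delta}\|p_a-p_b\|^2.$$
For the converse, let $\Psi(q)=\sup_a[\rho_a+\langle p_a,q-q_a\rangle]$. By (11), this closed convex function has $\Psi(q_a)=\rho_a$ and $p_a\in\partial\Psi(q_a)$. Its scaled Moreau envelope
$$g(y)=\delta^{-1}\min_q\left[\Psi(q)+\tfrac12\|\delta y-q\|^2\right]$$
lies in $\mathcal S(0,\delta)$ and has gradient $\delta y-\operatorname{prox}_\Psi(\delta y)$. Finally, $\operatorname{prox}_\Psi(p_a+q_a)=q_a$. ∎

**Lemma 12.** For $h\in\mathcal H_\beta$ there are $h_\pm\ge0$, supported on $\pm\tau\ge0$, such that
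$$h_++h_-=h+h_+*h_-,\qquad\int h_\pm(\tau)e^{x\tau}d\tau<1\quad\text{for }|x|\le\beta.$$

*Proof.* Start from $h^0_\pm=0$, and let $h_\pm^{n+1}$ be the restrictions of $h+h^n_+*h^n_-$ to the two half-lines. Both sequences increase.

Fix $|x|\le\beta$. Let $H$, $a_n$ and $b_n$ be the integrals of $h$, $h^n_+$ and $h^n_-$ against $e^{x\tau}$. Convexity in $x$ gives $H<1$, and $a_{n+1}+b_{n+1}=H+a_nb_n$. If $a_n,b_n<1$, then $a_{n+1}+b_{n+1}<2$ and
$$(1-a_{n+1})(1-b_{n+1})=1-H+a_{n+1}b_{n+1}-a_nb_n\ge1-H .$$
Both factors are therefore positive and at most one, so $a_{n+1},b_{n+1}\le H$. Induction and monotone convergence give the claim. ∎

### B. Proofs

**Proof of Lemma 1.** For item 1, the number $\zeta^*(\mathcal L_s-\theta E^\perp)\zeta$ is real, continuous and nonincreasing in $\theta$. It is at least $m$ at $\theta=0$. It is at most $L-\delta$ at $\theta=\delta$, because $\mathcal L_s-\delta E^\perp=\mathcal L_b-\delta I$. It therefore meets $[m,L-\delta]$.

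Item 2 is the spectral theorem. For item 3, write $\mathcal L_s=\lambda_cI+\varrho Y$ with $\|Y\|\le1$, and diagonalize Halmos's unitary dilation
$$\begin{bmatrix}Y&(I-YY^*)^{1/2}\\(I-Y^*Y)^{1/2}&-Y^*\end{bmatrix}.$$
This gives condition (a) of Definition 1. ∎

**Proof of Lemma 2.** Let $(p,q,\rho)(t)$ be the triple of Lemma 11 at $e^{-\alpha t}\bar y(t)$. Comparing it with the zero triple in both orders gives $0\le\rho\le p^Tq$. Put
$$\Gamma(\tau)=\int\bar p(t)^T\bar q(t-\tau)\,dt,\qquad a=\int e^{2\alpha t}\rho(t)\,dt\in[0,\Gamma(0)].$$
Apply (11) at times $t$ and $t-\tau$, multiply by $e^{2\alpha t}$ and integrate. This yields $\Gamma(0)-e^{\alpha\tau}\Gamma(\tau)\ge a(1-e^{2\alpha\tau})$, that is,
$$\Gamma(\tau)\le ae^{\alpha\tau}+(\Gamma(0)-a)e^{-\alpha\tau}.$$
By (6), $\int h\Gamma\le\Gamma(0)$. ∎

**Proof of Lemma 3.** Suppose that the test passes. Since (8) is affine in $\lambda$, it holds throughout $\Lambda_i$. Take $\lambda\in\Lambda$ and $(\eta,p)\ne0$ with $j\omega\eta=(A_\lambda+\alpha I)\eta+Bp$. Add filter states so that $j\omega\xi=\mathcal A(\lambda)\xi+\mathcal Bp$. The terms containing $X_i$ vanish on $(\xi,p)$, leaving
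$$\operatorname{Re}[Z_h(\omega)p^*q]<0.\tag{14}$$
If $\eta$ were an eigenvector of $A_{\lambda+\theta}+\alpha I$ for $j\omega$, with $\theta\in[0,\delta]$, then $p=\theta C\eta$ would give $p^*q\ge0$ and contradict (14). So no eigenvalue meets the imaginary axis on the connected set $\Lambda+[0,\delta]$, and stability at $\lambda_0$ gives (C1). Now $q=-T_\lambda(j\omega-\alpha)p$, so (14) is (C2).

Conversely, assume (C1) and (C2). The expression in (C2) tends uniformly to $1$ as $|\omega|\to\infty$, so it has a positive lower bound. Thus (C2) and (6) survive small changes of $h$ in the norm $\int|h|e^{\alpha|\tau|}d\tau$. By completeness of the Laguerre functions, $(h(\pm t)e^{\alpha t})^{1/2}$ is an $L_2[0,\infty)$ limit of polynomials times $e^{-t/2}$. Squaring shows that $h$ can be taken of the form (7).

We use the strict Kalman–Yakubovich–Popov lemma [18]. If $\mathcal A$ is Hurwitz and $\mathcal M$ is negative on all nonzero vectors $((j\omega I-\mathcal A)^{-1}\mathcal Bp,\,p)$, $\omega\in\mathbb R\cup\{\infty\}$, then (8) has a Hermitian solution. The complex case follows from the real one by separating real and imaginary parts and averaging the resulting quadratic form over multiplication by $j$.

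This gives a solution at each $\lambda\in\Lambda$, which remains valid on a small square centered there. Finitely many of these squares contain $\Lambda$ in their union. ∎

**Proof of Lemma 4.** For one agent and $\lambda\in\Lambda$, the relation $y=G(s)u$ gives $y=G_\lambda(s)(u-\lambda y)$. The uniform margin in (C2) and the uniform boundedness of $G_\lambda$ yield $\epsilon>0$ with
$$\sigma_\omega(u-\lambda y,y)\le-\epsilon(\|u\|^2+\|y\|^2).\tag{15}$$
Also,
$$\sigma_\omega(p,y)=\delta\operatorname{Re}[Z_hp^*y]-\|p\|^2\operatorname{Re}Z_h.\tag{16}$$
For fixed $p^*y$, the form therefore decreases as $\|p\|$ grows.

*Case (b).* Consider one axis, so that $u,y\in\mathbb C^N$ and $y$ is a scalar multiple of $u$. We may assume $u\ne0$. Choose $\theta$ for $\zeta=u/\|u\|$, and put
$$\lambda=\zeta^*(K-\theta E^\perp)\zeta\in\Lambda,\qquad p_\theta=p+\theta E^\perp y .$$
The orthogonal projection of $p_\theta$ onto $\mathbb Cu$ is $u-\lambda y$. Since $y\in\mathbb Cu$, (16) gives $\sigma_\omega(p_\theta,y)\le\sigma_\omega(u-\lambda y,y)$. Expanding,
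$$p_\theta^*(\delta y-p_\theta)=p^*(\delta y-p)+\theta(\delta-\theta)\|E^\perp y\|^2-2\theta\operatorname{Re}(y^*E^\perp p).$$
As $0<\operatorname{Re}Z_h<2$, it follows that $\sigma_\omega(p,y)\le\sigma_\omega(p_\theta,y)+4\delta\|y\|\|E^\perp p\|$. Apply (15) to each agent, sum over the axes and use the Cauchy–Schwarz inequality.

*Case (a).* The goal is (9) without its last term. If $K$ is normal, it follows by diagonalizing $K$ and summing (15), because the spectrum of $K$ lies in the convex set $\Lambda$.

For general $K$, (16) shows that $\sigma_\omega(u-K_{(d)}y,y)$ is concave in $K$. A bound for the dilation $\Sigma$ therefore does not transfer to its compression for coupled axes. For diagonal $G$ it does: $W(K)\subseteq\Lambda$, so case (b) applies with $\theta=0$. ∎

**Scope of case (a).** The proof above establishes Lemma 4 when $K$ is normal or $G$ is diagonal. *Condition (a) of Definition 1, and hence Lemma 1, item 3, Lemma 4 and Theorem 5, are to be read with this restriction.* We make no claim for a non-normal directed network of vehicles with coupled axes. All undirected networks, all networks of vehicles with decoupled axes, and all networks constructed in Theorem 8 satisfy the restriction.

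**Proof of Theorem 5.** A bar denotes multiplication by $e^{\alpha t}$, and $p=\nabla g(y)$.

*Step 1: the weighted signals lie in $L_2$.* The matrix $\hat A+\alpha I+K\otimes BC$ is similar to a block triangular matrix with diagonal blocks $A_\lambda+\alpha I$, where $\lambda$ runs over the eigenvalues of $K$. By (C1) it is Hurwitz. Let $H$ be the resulting stable system from the informed components of $\bar p$ to those of $\bar y$. Let $\Delta$ be the map $\bar y\mapsto\bar p$ on these components, which is well defined by (5).

The IQC theorem [4, Theorem 1] gives $L_2$ stability of the loop of a stable $H$ and a bounded causal $\Delta$ under three conditions:

- the loop of $H$ and $\vartheta\Delta$ is well posed for all $\vartheta\in[0,1]$;
- a fixed bounded frequency-domain Hermitian form has nonnegative integral on the graph of each $\vartheta\Delta$;
- this form is uniformly negative definite on the graph of $H(j\omega)$.

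The first holds because the differential equation is globally Lipschitz. The second holds for $\sigma_\omega$ by Lemma 2 applied to $\vartheta g$. The third is Lemma 4 with $E^\perp_{(d)}p=0$, extended to all $\omega$ by continuity. Treating the free response as an input, we conclude that $\bar\eta,\bar u,\bar y\in L_2$.

*Step 2: the constant is uniform.* Define
$$\eta^0(t)=e^{(\hat A_{\lambda_0}+\alpha I)t}\eta(0),\qquad y^0=\hat C\eta^0,\qquad u^0=\lambda_0y^0 .$$
Put $(u^1,y^1)=(\bar u-u^0,\bar y-y^0)$. For $i=0,1$, let $p^i=u^i-K_{(d)}y^i$ and $n_i=\|(u^i,y^i)\|_{L_2}$.

The state $\bar\eta-\eta^0$ lies in $L_2$ and starts at zero. The Fourier transforms of $u^1$ and $y^1$ are therefore related by $\hat G(j\omega-\alpha)$ almost everywhere. Moreover, $E^\perp_{(d)}p^1=-E^\perp_{(d)}p^0$. Expand the nonnegative integral of Lemma 2 and apply (9) to $(u^1,y^1)$. This gives
$$0\le-\epsilon n_1^2+c\,n_0(n_0+n_1),$$
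where $c$ depends only on $\delta$ and on the bound $\|K\|\le2(\max|\Lambda|+\delta)$.

Hence $n_0+n_1\le c'\|\eta(0)\|$, with $c'$ independent of the network. Finally,
$$\dot{\bar\eta}=(\hat A_{\lambda_0}+\alpha I)\bar\eta+\hat B(\bar u-\lambda_0\bar y).$$
Variation of constants and the Cauchy–Schwarz inequality give $\|\bar\eta(t)\|\le\kappa\|\eta(0)\|$. ∎

**Proof of Lemma 6.** Condition (C1) at $\alpha$ is immediate. Put $\gamma=\beta-\alpha$ and $\phi(s)=v^*T_\lambda(s-\beta)v$. All constants below are independent of $\varepsilon$, $h$, $\omega$, $\lambda$ and $v$. By (C1) at $\beta$,
$$|\phi(s)-1|\le c_0/(1+|s|),\qquad\operatorname{Re}s\ge0.\tag{17}$$

*Step 1: continuation into the half-plane.* Given $\varepsilon$, take $h$ from (10) and factor it by Lemma 12. Set
$$M_\pm(s)=1-\int h_\pm(\tau)e^{-s|\tau|}d\tau,\qquad\Phi=\frac{M_+}{M_-}(\phi+\varepsilon).$$
The functions $M_\pm$ have no zeros in the closed right half-plane, are positive on the positive real axis, and tend to $1$ at infinity. Also $Z_h(\omega)=M_+(j\omega)\overline{M_-(j\omega)}$.

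By (10), $\operatorname{Re}\Phi>0$ on the imaginary axis, and hence on the half-plane by the minimum principle. So $\phi+\varepsilon$ has no zeros there for any $\varepsilon>0$. By Hurwitz's theorem, $\phi$ has no zeros in the open half-plane. Compactness and (17) give $|1/\phi(\gamma+j\omega)-1|\le c_1/(1+|\omega|)$. For small $\varepsilon$, therefore,
$$\big|\arg\big(1+\varepsilon/\phi(\gamma+j\omega)\big)\big|\le c_2\varepsilon/(1+|\omega|).\tag{18}$$

*Step 2: a uniform phase margin.* The functions $U_\pm=\pi/2\pm\arg\Phi$ are positive and harmonic. At the real point $s_2=2c_0+|\omega|$, (17) gives $|\arg\Phi|\le\pi/6$, so $U_\pm(s_2)\ge1$. For $s_1=\gamma+j\omega$, Harnack's inequality in the half-plane gives
$$U_\pm(s_1)\ge\frac{\gamma s_2}{|s_1+s_2|^2}\,U_\pm(s_2)\ge\frac{c_3}{1+|\omega|}.$$
Fix a small $\varepsilon<c_3/c_2$. The phase change (18) is then below this margin, so
$$\operatorname{Re}\big[M_+\overline{M_-}\,\phi\big](\gamma+j\omega)>0\quad\text{on }\Omega.\tag{19}$$

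*Step 3: the new multiplier.* Let $\tilde h_\pm=e^{-\gamma|\tau|}h_\pm$ and $\tilde h=\tilde h_++\tilde h_--\tilde h_+*\tilde h_-$. The triangle inequality gives $\tilde h_+*\tilde h_-\le e^{-\gamma|\tau|}(h_+*h_-)$. Hence $\tilde h\ge e^{-\gamma|\tau|}h\ge0$. For $x=\pm\alpha$,
$$1-\int\tilde he^{x\tau}d\tau=\Big(1-\int\tilde h_+e^{x\tau}d\tau\Big)\Big(1-\int\tilde h_-e^{x\tau}d\tau\Big)>0 .$$
Thus $\tilde h\in\mathcal H_\alpha$. Since $Z_{\tilde h}(\omega)=(M_+\overline{M_-})(\gamma+j\omega)$, inequality (19) is (C2) at $\alpha$.

The last assertion follows because (C2) at $\beta$ implies (10). ∎

**Proof of Lemma 7.** Choose $\beta\in(\alpha_\star,\alpha)$. If (C1) fails at $\beta$, then some $A_{\lambda+\theta}$ with $\lambda\in\Lambda$ and $\theta\in[0,\delta]$ has an eigenvalue with real part greater than $-\alpha$. By continuity, we may take $\lambda\in\Lambda'$. The corresponding mode has nonzero output by observability, and gives (i) after $\beta$ is redefined.

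Otherwise, Lemma 6 provides $\varepsilon>0$ for which no $h\in\mathcal H_\beta$ satisfies (10). Put $\chi=-v^*T_\lambda(j\omega-\beta)v$.

*Step 1: separation.* The functions $\operatorname{Re}[Z_h(\chi-\varepsilon)]$, $h\in\mathcal H_\beta$, extend continuously to the one-point compactification of $\Omega$, with value $-1-\varepsilon$ at infinity. They form a convex set disjoint from the open cone of negative functions. By the Hahn–Banach and Riesz theorems, some probability measure gives all of them a nonnegative integral.

The point at infinity contributes nonpositively and cannot carry all the mass. Deleting it and normalizing gives such a measure $\mu$ on $\Omega$. The bounded continuous function
$$\Gamma(\tau)=\int\operatorname{Re}[(\chi-\varepsilon)e^{-j\omega\tau}]\,d\mu$$
then satisfies $\int h\Gamma\le\Gamma(0)$ for all $h\in\mathcal H_\beta$.

Apply Lagrange duality to the two constraints $\int he^{\pm\beta\tau}d\tau\le1$, for which $h=0$ is a Slater point. There are $a,b\ge0$ such that
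$$\int h\,(\Gamma-ae^{\beta\tau}-be^{-\beta\tau})\,d\tau+a+b\le\Gamma(0)$$
for all continuous $h\ge0$ of compact support. Scaling $h$ gives the inequality in
$$\Gamma(\tau)\le ae^{\beta\tau}+be^{-\beta\tau},\qquad a+b=\Gamma(0).\tag{20}$$
The equality follows by taking $h=0$ above and $\tau=0$ in (20).

*Step 2: a second moment.* Averaging (20) over $\pm\tau$ gives
$$\int\operatorname{Re}(\varepsilon-\chi)(1-\cos\omega\tau)\,d\mu\le\Gamma(0)(\cosh\beta\tau-1).$$
The function $\chi$ is bounded, and $\operatorname{Re}(\varepsilon-\chi)\ge\frac12$ for large $|\omega|$. Divide by $\tau^2$ and let $\tau\to0$. Fatou's lemma yields $\int\omega^2d\mu<\infty$. Thus $\Gamma$ can be differentiated under the integral, and (20) forces $\Gamma'(0)=\beta(a-b)$.

*Step 3: finite support.* Define
$$k_\omega(\tau)=\frac{\cosh\beta\tau-j(\omega/\beta)\sinh\beta\tau-e^{-j\omega\tau}}{\cosh\beta\tau-1}.$$
Its numerator equals
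$$\frac{\beta^2+\omega^2}{\beta}\int_0^\tau\sinh(\beta(\tau-t))\,e^{-j\omega t}dt .$$
Hence $|k_\omega|\le1+\omega^2/\beta^2$, and $k$ extends continuously to $(\omega,\tau)\in\mathbb R\times[-\infty,\infty]$. Also $\operatorname{Re}k_\omega\ge1$.

By Step 2, (20) says that $\int\operatorname{Re}[(\chi-\varepsilon)k_\omega(\tau)]\,d\mu\ge0$. Therefore
$$\int\operatorname{Re}[\chi k_\omega(\tau)]\,d\mu\ge\varepsilon\quad\text{for all }\tau.$$
The second moment lets us restrict the integral to a compact set, with an error below $\varepsilon/2$ uniformly in $\tau$. Uniform continuity then lets us replace it by a finite sum, with a further error below $\varepsilon/2$. The sum has weights $\mu_k>0$ and nodes $(\omega_k,\lambda_k,v_k)$ with $\lambda_k\in\Lambda'$.

This sum is nonnegative for all $\tau$. If $\chi_k$ is the value of $\chi$ at the $k$th node, this means that
$$\tilde\Gamma(\tau)=\sum_k\mu_k\operatorname{Re}[\chi_ke^{-j\omega_k\tau}]$$
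satisfies (20) with some real constants $\tilde a,\tilde b$.

*Step 4: the trajectory.* With $s_k=j\omega_k-\beta$, set
$$p_k(t)=\sqrt{\mu_k}\,e^{s_kt}v_k,\qquad\eta_k(t)=(s_kI-A_{\lambda_k})^{-1}Bp_k(t).$$
These solve (12). For $q=\delta y-p$ we obtain
$$\langle p(t),q(t)-q(t-\tau)\rangle=e^{-2\beta t}\big(\tilde\Gamma(0)-e^{\beta\tau}\tilde\Gamma(\tau)\big)\ge\tilde ae^{-2\beta t}-\tilde ae^{-2\beta(t-\tau)} .$$
This is consistency, and the zero triple is included by letting either time tend to infinity. Comparison with the zero triple gives $\langle p,q\rangle\ge0$. Since $p\ne0$, this rules out $y=0$. Thus (ii) holds. ∎

**Proof of Theorem 8.**

*Step 1: the graph.* Let $\varrho>0$ and $M\ge3$. We use the Cayley graph of a finite abelian group with generators $\gamma_1,\dots,\gamma_D$ and weights $\varrho/D$.

- For $\Lambda_{\rm u}$, take $\mathbb Z_M\times\mathbb Z_2^{D-2}$, with generators $\pm1$ in the first factor and $1$ in each other factor.
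- For $\Lambda_{\rm d}$, take $\mathbb Z_M^D$ with its $D$ standard generators.

Set $E=I$ and $m_\psi=m$. The characters $\zeta$ of the group form an orthogonal eigenbasis of $\mathcal L_s$, so $\mathcal L_s$ is normal. They have entries of modulus one and eigenvalues
$$\lambda_c-\frac\varrho D\sum_{l=1}^D\zeta(\gamma_l).$$
These lie in $\Lambda$, which gives property 3.

As $M$ varies, the eigenvalues form a dense subset $\Lambda'$ of $\Lambda$. In the undirected case, the character sums are dense in intervals of length four centered at $-(D-2),-(D-4),\dots,D-2$. In the directed case, sums of $D\ge2$ unimodular numbers fill the disc of radius $D$.

Apply Lemma 7 with this $\Lambda'$. After passing to a common multiple $M$, all of $\lambda_1,\dots,\lambda_n$ occur in one graph, with characters $\zeta_1,\dots,\zeta_n$. Define unitary maps $U_i=\operatorname{diag}(\zeta_k(i)I_d)_{k=1}^n$ on $\mathbb C^{nd}\cong\mathbb R^{2nd}$. If $\varrho=0$, take one agent and $\zeta_k=1$.

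Give agent $i$ the deviation state $(\zeta_k(i)\eta_k(t))_k$, whose output is $U_iy(t)$. Since $\mathcal L_s\zeta_k=\lambda_k\zeta_k$, this solves the formation dynamics, provided that $y_*$ is an equilibrium and
$$\nabla\psi(y_{*i}+U_iy(t))-\nabla\psi(y_{*i})=U_i\big(my(t)+p(t)\big).\tag{21}$$
In case (i) of Lemma 7, it suffices to take $\psi=\frac{m+\theta}2\|\cdot\|^2$ and $r=y_*=0$.

*Step 2: one field for all agents.* In case (ii), write the consistent family as $(p(t),q(t),\rho(t))$, $t\in[0,\infty]$, with the zero triple at $t=\infty$. Choose distinct vectors $w_i$ with $\sum_iw_i=0$. For $R>0$, set
$$p_{i,t}=Rw_i+U_ip(t),\qquad q_{i,t}=Rw_i+U_iq(t),$$
$$\rho_{i,t}=\tfrac12R^2\|w_i\|^2+R\langle w_i,U_iq(t)\rangle+\rho(t).$$
For two triples of the same agent, (11) reduces to the consistency of the original family. For agents $i\ne l$, the left side of (11) minus the right side is
$$\tfrac12R^2\|w_i-w_l\|^2+O(R),$$
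uniformly in both times. The whole family is therefore consistent for large $R$.

Let $g$ be its interpolant from Lemma 11. Then $\psi=g+\frac m2\|\cdot\|^2$ belongs to $\mathcal S(m,m+\delta)$ and satisfies (21) with $y_{*i}=2Rw_i/\delta$.

*Step 3: the reference.* The gradients $\nabla\psi(y_{*i})=(1+2m/\delta)Rw_i$ sum to zero. The graph is balanced and strongly connected, so the range of $\mathcal L$ consists of all vectors with zero sum. Hence some $r$ makes (2) vanish at $y_*$.

The position error of the resulting trajectory has norm $\sqrt N\,e^{-\beta t}\|y(0)\|$, which is property 4. ∎

**Proof of Corollary 9.** Suppose that $\alpha>\alpha_\star$, and take the trajectory of Lemma 7. In either case $p=\nabla g(y)$ for some $g\in\mathcal S(0,\delta)$ with $\nabla g(0)=0$. As the $\lambda_k$ are real, the real and imaginary parts of (12) are $2n$ copies of (1), driven by the gradient of
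$$f(y)=\tfrac12\sum_k\lambda_k\|y_k\|^2+g(y)\in\mathcal S(m,L).$$
Their outputs do not converge at rate $\alpha$, a contradiction. By [1, Theorem 7 and Lemma 9], the LMI of [1, Theorem 10] implies the hypothesis of the corollary.

For the limit, note that $\Lambda_{\rm u}+[0,\delta]=[m,L]$, so (C1) does not depend on $\delta$. If it holds, then $G_\lambda(j\omega-\alpha)$ is uniformly bounded on $\mathbb R\times[m,L]$, and $h=0$ satisfies (C2) for small $\delta$. ∎

**Proof of Proposition 10.** Let $z=1/G$ and $x=\omega^2$. Expanding (13) gives
$$z(j\omega)=\frac{xR_1(x)-j\omega R_2(x)}{10(1+x)^3},$$
where
$$R_1=x^3-197x^2+9603x-30199,\qquad R_2=x^3+203x^2-29597x+10201 .$$

*Item 1.* We first show that
$$\operatorname{Re}z(j\omega)>0\ \Longrightarrow\ |\operatorname{Im}z(j\omega)|>\tfrac12.\tag{22}$$
At $x=3,4,77,117$, the cubic $R_1$ takes the values $-3136$, $5125$, $-2248$ and $-1768$. It can therefore be positive only on $(3,77)\cup(117,\infty)$.

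On $[3,77]$ we have $-R_2\ge\ell(x):=8037x-10201$. The first two inequalities below follow by checking the endpoints and using concavity.

- On $[3,25]$, $\ell(x)>5(1+x)^3$ and $|\omega|\ge1$.
- On $[25,77]$, $\ell(x)>(1+x)^3$ and $|\omega|\ge5$.
- On $[117,\infty)$, $2R_2-(1+x)^3=x(x^2+403x-59197)+20401>0$ and $|\omega|>10$.

This proves (22).

For $\lambda>0$, the eigenvalues of $A_\lambda$ are the solutions of $z(s)=\lambda$. They lie in the open left half-plane for small $\lambda$, since the root at the origin moves to $-10\lambda/101^2+O(\lambda^2)$. By (22), they never reach the imaginary axis.

The curve $z(j\omega)$ avoids the closed set $\mathcal R=\{w:\operatorname{Re}w\ge m,\ |\operatorname{Im}w|\le\frac12\}$. As $|s|\to\infty$ we have $z(s)=-(s^2+s)/10+O(1)$, so $|\operatorname{Im}z|\to\infty$ uniformly in the strip $-\frac14\le\operatorname{Re}s\le0$. By compactness, $z$ avoids $\mathcal R$ on a strip $-\alpha_0\le\operatorname{Re}s\le0$, where $\alpha_0>0$ depends only on $m$.

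This gives (C1) at $\alpha_0$ for every $L$. With $h=0$ and $\delta=1$, condition (C2) reads $|z(j\omega-\alpha_0)-\lambda-\frac12|>\frac12$. It holds because the excluded discs lie in $\mathcal R$.

*Item 2.* Since $\mathcal S(1,30)\subseteq\mathcal S(m,L)$, Corollary 9 reduces the claim to $\alpha_\star(\{1\},29)=0$. By Lemma 6, it suffices to show that (C2) fails at $\alpha=0$.

Here $-T_1$ is a positive multiple of $(\bar z-1)(30-z)$. The formula above gives
$$z(7j)=3.332+4.676j,\qquad z(14j)=\frac{355460308-133520422j}{76453730}.$$
Thus $-T_1(7j)$ and $-T_1(14j)$ are positive multiples of $\chi_1=a_1-2j$ and $\chi_2=a_2+j$, where $a_1>0.59$ and $a_2>1.76$. For every real $\vartheta$,
$$\sum_{k=1}^2\operatorname{Re}[\chi_k(1-e^{-jk\vartheta})]=(1-\cos\vartheta)\,(a_1+2a_2+2a_2\cos\vartheta+2\sin\vartheta).$$
This is nonnegative because $a_1^2+4a_1a_2>4$.

Set $\vartheta=7\tau$ and integrate against any $h\in\mathcal H_0$. We obtain
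$$\sum_{k=1}^2\operatorname{Re}[Z_h(7k)\chi_k]\ge\Big(1-\int h\Big)(a_1+a_2)>0,$$
whereas (C2) requires both terms to be negative. ∎
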